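\documentclass[11pt,reqno]{amsart}
\usepackage[comma]{natbib}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\leq_{\rm cx}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Convex ordering of parasite burdens]{Convex ordering of parasite burdens with clumped infections, reproduction and parasite-induced host mortality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carlton and McVinish showed that stronger density dependence in parasite deaths makes the limiting parasite burden smaller in the convex order, at a fixed mean. We extend their theorem to a model with clumped infections, linear within-host reproduction and linear parasite-induced host mortality, provided the clump-size probabilities are non-increasing and the means are matched by rescaling the parasite death rates. At equal means a single crossing of the two death-rate sequences suffices, and this stronger statement fails for every other clump-size distribution with finite mean. Without reproduction or parasite-induced host mortality, their theorem also holds for all clump sizes with finite mean if the total death rates are convex and log-concave, but not if they are merely convex.
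\end{abstract}

\maketitle

\section{Introduction}

Consider a host that is born without parasites and whose burden $m$ changes as follows:
\begin{align*}
m&\to m+c &&\text{at rate } \phi g_c,\ c\geq1 &&\text{(infection)},\\
m&\to m+1 &&\text{at rate } \beta m &&\text{(within-host reproduction)},\\
m&\to m-1 &&\text{at rate } d_m=m\sigma(m) &&\text{(parasite death)}.
\end{align*}
The host itself dies at rate $\delta+\alpha m$. Here $\phi>0$, $\alpha,\beta,\delta\geq0$, $d_0=0$, and $g$ is the probability mass function (pmf) of a clump size $C\geq 1$. Throughout we assume that $\E C<\infty$, that $\sigma$ is positive and non-decreasing, and that $\beta<\sup\sigma$ if $\alpha=0$. We write $q_c=\mathbb{P}(C\geq c)$.

The burden of a surviving host has a limiting pmf $\pi$ as age increases (see Section \ref{sec:mean}). Its mean $\mu$ is finite and
\begin{equation}\label{eq:balance}
d_m\pi_m=\beta(m-1)\pi_{m-1}+\sum_{j=0}^{m-1}\bigl[\phi q_{m-j}+\alpha(j-\mu)\bigr]\pi_j,\qquad m\geq1.
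\end{equation}
We call $\pi$ the \emph{equilibrium}. It is rarely available in closed form, but two special cases are well known.

\begin{example}\label{ex:single}
If $C=1$ and $\alpha=\beta=0$, then $\pi_m\propto\phi^m/(d_1\cdots d_m)$. This is the model of \citet{AG} and \citet{BP}. The rates $\sigma(m)=m^{\nu-1}$, $\nu\geq1$, give the Conway-Maxwell-Poisson distribution, and the rates $\sigma(m)=\nu+m$, $\nu>-1$, give the Bessel distribution.
\end{example}

\begin{example}
If $\sigma$ is constant and $\beta=0$, we have the model of \citet{Isham}, for which the probability generating function is known.
\end{example}

For the model of Example \ref{ex:single}, \citet{BP} showed that density dependence brings the variance-to-mean ratio below one. Later work has used a stronger notion of comparison.

\begin{definition}
For integrable $X$ and $Y$, we write $X\cx Y$, the \emph{convex order}, when $\E\psi(X)\leq\E\psi(Y)$ for every convex $\psi$.
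\end{definition}

On the non-negative integers, this holds if and only if $\E X=\E Y$ and $\E(X-l)_+\leq\E(Y-l)_+$ for all integers $l\geq0$. At equal means it coincides with the Lorenz order, and so it orders the Gini and Pietra indices of aggregation as well as the variance \citep[see][Section 3.A]{SS}.

\citet{DG} proved that the Conway-Maxwell-Poisson distribution with $\nu\geq1$ lies below the Poisson distribution of the same mean in the convex order. \citet[Theorem 1]{CM} generalised this: in Example \ref{ex:single}, if $\sigma_2/\sigma_1$ is non-increasing and the means agree, then the equilibrium for $\sigma_1$ is the smaller. Their proof uses the product formula to show that the likelihood ratio is log-convex, a criterion studied by \citet{Whitt} and \citet{Yu}. They leave open the extension to clumped infections, within-host reproduction and parasite-induced host mortality. Lorenz orderings with clumps and host mortality were obtained by \citet{McV} for constant $\sigma$, from a compound Poisson representation.

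We treat all three mechanisms together with density dependence. Theorem \ref{thm:main} extends the ordering to all $\alpha,\beta\geq0$ when $g$ is non-increasing and the means are matched by rescaling $\sigma$. It also shows that these are exactly the $g$ for which one crossing of the death rates always suffices. Theorem \ref{thm:regular} removes the condition on $g$ when $\alpha=\beta=0$ and the total death rates are convex and log-concave, as they are for both families in Example \ref{ex:single}. Example \ref{ex:counter} shows that some restriction is needed. Theorem \ref{thm:phi} matches the means through $\phi$ instead, for single infections and under further conditions on the death rates.

In place of a formula for $\pi$, the proofs use a linear equation for the difference of two survival functions. Comparing distributions through such an equation is the idea of Stein's method; see \citet{DLU} for its connection with stochastic orders for birth--death processes.

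\section{Main results}

\subsection{Mean parametrisation}\label{sec:mean}

The rate $\delta$ does not affect conditional distributions, so we set $\delta=0$. The chain is non-explosive, and irreducible before the host dies. For $V(m)=1+m$ its generator gives
\[
\mathcal{L}V(m)=\phi\E C+\beta m-d_m-\alpha mV(m).
\]
If $\alpha=0$, the Foster--Lyapunov criterion yields convergence to a stationary distribution with finite mean. If $\alpha>0$, then for every $\lambda$ we have $\mathcal{L}V\leq-\lambda V$ outside a finite set. For a non-explosive irreducible chain, this implies that the distribution conditional on survival converges to a quasi-stationary distribution under which $V$ is integrable \citep[Theorems 3.5 and 5.1]{CV}. In both cases the limit $\pi$ is positive and satisfies the forward equations $\pi\mathcal{L}=-\alpha\mu\pi$. Summing these over the states below $m$ gives \eqref{eq:balance}.

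The case $m=1$ of \eqref{eq:balance} shows that $\mu<\phi/\alpha$, where $\phi/0=\infty$. Since
\begin{equation}\label{eq:J}
\sum_{j<m}(\mu-j)\pi_j=\sum_{j\geq m}(j-\mu)\pi_j\geq0,
\end{equation}
summing \eqref{eq:balance} over $m$ gives, for $X\sim\pi$,
\begin{equation}\label{eq:moment}
\E d_X+\alpha\operatorname{Var}X=\phi\E C+\beta\mu,
\end{equation}
where the variance term is absent if $\alpha=0$.

Fix an equilibrium $\pi$ with mean $\mu$. For a sequence $(x_j)_{j\geq0}$ define
\[
(Bx)_m=d_mx_m-\beta(m-1)x_{m-1}-\sum_{j=0}^{m-1}\bigl[\phi q_{m-j}+\alpha(j-\mu)\bigr]x_j,\qquad m\geq1,
\]
so that $B\pi=0$. If $x_j=T_j-T_{j+1}$ with $T_0=0$, summation by parts gives $Bx=AT$, where
\begin{equation}\label{eq:A}
(AT)_m=a_mT_m-d_mT_{m+1}-\sum_{j=1}^{m-1}K(m,j)T_j,
\end{equation}
\[
a_m=d_m+\beta(m-1)+\phi+\alpha(m-1-\mu),\qquad K(m,j)=\phi g_{m-j}+\alpha+\beta j\one\{m=j+1\}.
\]

\begin{lemma}\label{lem:st}
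Let $p$ be a pmf with finite mean and let $s=-Bp$. If $s\geq0$, then $p$ is stochastically smaller than $\pi$. If $s\leq0$, it is stochastically larger.
\end{lemma}

\begin{proof}
Let $A_n$ be the matrix formed by the first $n$ rows and columns of $A$, and let $F_m=\sum_{j<m}\pi_j$. Since $AF=0$, the matrix with entries $-A_n(m,j)F_j/F_m$ generates a chain on $\{1,\ldots,n\}$ that is killed at a positive rate in state $n$. This chain can step from each $m<n$ to $m+1$, so it is killed almost surely. Hence $A_n^{-1}$ exists and is non-negative, with positive diagonal.

Put $T_m=\sum_{j\geq m}(\pi_j-p_j)$, so that $AT=s$. The sequence $T^{(n)}=T-(T_{n+1}/F_{n+1})F$ solves the same equation and vanishes at $n+1$. Therefore
\begin{equation}\label{eq:trunc}
T^{(n)}=A_n^{-1}s\ \text{ on }\{1,\ldots,n\},\qquad \sum_{m=1}^n\bigl|T^{(n)}_m-T_m\bigr|\leq n|T_{n+1}|\to0,
\end{equation}
where the limit holds because both means are finite. If $s$ has constant sign, then $T$ has that sign too.
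\end{proof}

It follows that $\pi$ is the only pmf with finite mean that satisfies \eqref{eq:balance}. Indeed, if $p$ is another, with mean $\mu'$, then $s_m=\alpha(\mu'-\mu)\sum_{j<m}p_j$. Lemma \ref{lem:st} excludes both $\mu'>\mu$ and $\mu'<\mu$, and then gives $p=\pi$.

To separate the shape of the death rates from their level, we hold $\phi,g,\alpha,\beta$ fixed and replace $\sigma$ by $\theta\sigma$ with $\theta>\theta_0$. Here $\theta_0=0$ if $\alpha>0$ and $\theta_0=\beta/\sup\sigma$ if $\alpha=0$.

\begin{lemma}\label{lem:mean}
The mean $\mu(\theta)$ of the equilibrium for $\theta\sigma$ is a continuous, strictly decreasing map from $(\theta_0,\infty)$ onto $(0,\phi/\alpha)$.
\end{lemma}

\begin{proof}
Let $\theta<\theta'$ have equilibria $\pi$ and $p$. If $\alpha=0$, or if the means agree, then $s_m=(\theta'-\theta)m\sigma(m)p_m>0$. So $p$ is stochastically smaller than $\pi$ and differs from it. In particular, $\mu(\cdot)$ is injective.

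For $\theta$ in a compact subset of $(\theta_0,\infty)$ the equilibria are uniformly integrable. This follows from the stochastic ordering when $\alpha=0$, and from \eqref{eq:moment} when $\alpha>0$. Their limit points thus satisfy \eqref{eq:balance}, and uniqueness gives continuity.

By \eqref{eq:moment}, $(\theta\sigma(1)-\beta)\mu(\theta)\leq\phi\E C$, so $\mu(\theta)\to0$ as $\theta\to\infty$. If $\alpha=0$ and $\sigma$ is bounded, then $(\theta\sup\sigma-\beta)\mu(\theta)\geq\phi\E C$, so $\mu(\theta)\to\infty$ as $\theta\downarrow\theta_0$. In all other cases $\theta_0=0$. Suppose that $\mu(\theta)\to\mu^*<\phi/\alpha$ along a sequence $\theta\to0$. The equilibria are then tight, and a limit point satisfies \eqref{eq:balance} with $d=0$ and with $\mu^*$ in place of $\mu$. If $j$ is the least point of its support, the equation for $m=j+1$ gives $\phi-\alpha\mu^*+(\alpha+\beta)j=0$, which is impossible.
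\end{proof}

For $0<\mu<\phi/\alpha$, let $\pi(\mu,\sigma)$ be the equilibrium for the multiple of $\sigma$ that gives mean $\mu$. When $\alpha=\beta=0$, the equilibrium depends on $\phi$ and $\theta$ only through $\phi/\theta$. Rescaling $\sigma$ is then the same as adjusting $\phi$, and for $C=1$ we recover the parametrisation of \citet{CM}.

\subsection{Convex ordering in $\sigma$}

We say that $(s_m)_{m\geq1}$ has \emph{sign sequence} $-,+$ if, for some $1\leq k\leq\infty$, we have $s_m\leq0$ for $m<k$ and $s_m\geq0$ for $m\geq k$.

\begin{theorem}\label{thm:main}
Suppose that $g_1\geq g_2\geq\cdots$, and fix $\phi>0$ and $\alpha,\beta\geq0$.
\begin{enumerate}
\item[(a)] If $\sigma_1-\sigma_2$ has sign sequence $-,+$ and the corresponding equilibria $\pi^1$ and $\pi^2$ have the same mean, then $\pi^1\cx\pi^2$.
\item[(b)] If $\sigma_2/\sigma_1$ is non-increasing, then $\pi(\mu,\sigma_1)\cx\pi(\mu,\sigma_2)$ for every $\mu\in(0,\phi/\alpha)$.
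\end{enumerate}
Conversely, if $g$ is not non-increasing, then \textup{(a)} fails for $\alpha=\beta=0$ and some non-decreasing $\sigma_1,\sigma_2$.
\end{theorem}

The main step is a convex-order version of Lemma \ref{lem:st}.

\begin{lemma}\label{lem:cx}
Suppose that $g$ is non-increasing. Let $p$ be a pmf with the same mean as $\pi$, and let $s=-Bp$. If $s$ has sign sequence $-,+$, then $p\cx\pi$. If $-s$ has sign sequence $-,+$, then $\pi\cx p$.
\end{lemma}

\begin{proof}
We keep the notation of the proof of Lemma \ref{lem:st}. Fix $l\geq0$ and put $\psi_j=\one\{j>l\}$. On $\{1,\ldots,n\}$ define $v$ and $w$ by $A_n^{\top}v=\one$ and $A_n^{\top}w=\psi$. Then $v>0$, and we claim that $\rho=w/v$ is non-decreasing.

Subtracting $\rho_j$ times the $j$th equation for $v$ from the $j$th equation for $w$ gives
\[
\rho_j-d_{j-1}v_{j-1}(\rho_{j-1}-\rho_j)-\sum_{m=j+1}^nK(m,j)v_m(\rho_m-\rho_j)=\psi_j,
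\]
where the second term is absent for $j=1$. That is, $(I-Q)\rho=\psi$, where $Q$ generates the chain on $\{1,\ldots,n\}$ with rates
\[
Q(j,j-1)=d_{j-1}v_{j-1},\qquad Q(j,m)=K(m,j)v_m\quad(m>j).
\]
Take $\lambda$ so large that the stochastic matrix $P=I+Q/\lambda$ has all diagonal entries at least $1/2$. Then, for all $r$ and all $j<n$,
\[
\sum_{m\geq r}P(j,m)\leq\sum_{m\geq r}P(j+1,m).
\]
For $r\leq j$ the right side equals one, and for $r=j+1$ the two sides are separated by $1/2$. For $r\geq j+2$ the inequality holds term by term, because monotonicity of $g$ gives $K(m,j)\leq K(m,j+1)$ for $m\geq j+2$. So $P$ is monotone in the sense of \citet{KK}: it maps non-decreasing vectors to non-decreasing vectors. The claim follows from $\rho=\sum_{i\geq0}\lambda^i(1+\lambda)^{-i-1}P^i\psi$.

Suppose $s$ changes sign from $-$ to $+$ at $k$, and put $\rho^*=\rho_{\min(k,n)}\in[0,1]$. By \eqref{eq:trunc},
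\[
\sum_{m=l+1}^nT^{(n)}_m=\sum_{m=1}^ns_mv_m\rho_m\geq\rho^*\sum_{m=1}^ns_mv_m=\rho^*\sum_{m=1}^nT^{(n)}_m.
\]
As $n\to\infty$, the last sum tends to the difference of the means, which is zero. Thus $\sum_{m>l}T_m\geq0$ for all $l$, which says that $p\cx\pi$. For the opposite signs, the inequality is reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), apply Lemma \ref{lem:cx} with $\pi=\pi^2$ and $p=\pi^1$. Since the means agree, $s_m=m(\sigma_1(m)-\sigma_2(m))\pi^1_m$. Part (b) follows, because $\theta_1\sigma_1-\theta_2\sigma_2$ has sign sequence $-,+$ for all $\theta_1,\theta_2>0$.

For the converse, suppose $g_c<g_{c+1}$ and put $n=c+2$. Take $\alpha=\beta=0$ and, by rescaling time, $\phi=1$. For $x$ near $5/8$ and $L$ large, define
\[
\sigma_1(1)=\tfrac12,\qquad\sigma_1(2)=1+\tfrac12q_2,\qquad\sigma_2(1)=x,\qquad\sigma_2(2)=\tfrac45+\tfrac12q_2,
\]
and let both sequences equal $L$ for $3\leq m\leq n$ and $L^2$ for $m>n$. They are non-decreasing, and $\sigma_1-\sigma_2$ has sign sequence $-,+$. By \eqref{eq:moment},
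\begin{equation}\label{eq:small}
\sum_{m\geq3}m\pi^i_m\leq\frac{\E C}{L},\qquad\sum_{m>n}m\pi^i_m\leq\frac{\E C}{L^2}.
\end{equation}
As $L\to\infty$, the two equilibria therefore converge, with their means, to the distributions on $\{0,1,2\}$ proportional to
\[
(1,2,1)\qquad\text{and}\qquad\Bigl(1,\ \frac1x,\ \frac{q_2+1/x}{q_2+8/5}\Bigr).
\]
The first has mean one. The mean of the second exceeds one for $x<5/8$ and is less than one for $x>5/8$. Each $\pi^2_m/\pi^2_0$ is affine in $1/x$ with non-negative coefficients, so the mean of $\pi^2$ is continuous in $x$. We can thus choose $x=x_L\to5/8$ so that the two means agree exactly, and then $\pi^2-\pi^1\to(1,-2,1)/36$ on $\{0,1,2\}$.

For $X_i\sim\pi^i$, equations \eqref{eq:balance} and \eqref{eq:small} give $nL\,\E(X_i-n+1)_+=\sum_{j=0}^2q_{n-j}\pi^i_j+O(1/L)$. Hence
\[
nL\bigl[\E(X_2-n+1)_+-\E(X_1-n+1)_+\bigr]\to\frac{q_n-2q_{n-1}+q_{n-2}}{36}=\frac{g_c-g_{c+1}}{36}<0,
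\]
and the convex ordering fails for large $L$.
\end{proof}

The case of constant $\sigma_2$ compares any model with its density-independent counterpart.

\begin{corollary}
If $g$ is non-increasing, then $\pi(\mu,\sigma)\cx\pi(\mu,1)$ for every non-decreasing $\sigma$, all $\alpha,\beta\geq0$ and all $\mu\in(0,\phi/\alpha)$.
\end{corollary}

\begin{example}[Clump sizes]
Theorem \ref{thm:main} covers single infections and geometric or logarithmic clumps. It also covers zero-truncated negative binomial clumps with shape parameter $\kappa\leq1$, for which $g_{c+1}/g_c\leq(c+\kappa)/(c+1)\leq1$.
\end{example}

\subsection{Arbitrary clump sizes}

In this subsection $\alpha=\beta=0$, and a condition on the death rates replaces the condition on $g$.

\begin{definition}
The sequence $\sigma$ is \emph{regular} if $d_m=m\sigma(m)$ is convex on $\{0,1,\ldots\}$ and log-concave on $\{1,2,\ldots\}$.
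\end{definition}

\begin{theorem}\label{thm:regular}
Let $\alpha=\beta=0$, and let $C$ have any distribution with finite mean. If $\sigma_1$ and $\sigma_2$ are regular and $\sigma_2/\sigma_1$ is non-increasing, then $\pi(\mu,\sigma_1)\cx\pi(\mu,\sigma_2)$ for every $\mu>0$.
\end{theorem}

We shall deform $\sigma_1$ into $\sigma_2$ at a fixed mean and differentiate. Put $b_m=d_m-d_{m-1}>0$ and $\xi_m=d_m/b_{m+1}$, so that $\xi_0=0$. For $m\geq1$,
\begin{equation}\label{eq:xi}
\frac{d_{m+1}}{d_m}=1+\frac1{\xi_m},\qquad d_m\Bigl(\frac1{b_m}-\frac1{b_{m+1}}\Bigr)=1+\xi_{m-1}-\xi_m.
\end{equation}
Regularity is therefore equivalent to
\begin{equation}\label{eq:regular}
0\leq\xi_m-\xi_{m-1}\leq1,\qquad m\geq1.
\end{equation}

Until the last step of the proof we take $\phi=1$, $\sigma$ regular and $C\leq N$ for some $N$. Note that $d$ grows at least linearly and at most exponentially. With the convention $T_j=0$ for $j\leq0$, \eqref{eq:A} becomes
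\[
(AT)_m=d_m(T_m-T_{m+1})+T_m-\E T_{m-C}.
\]
This operator satisfies a maximum principle:
\begin{equation}\label{eq:MP}
\text{if }AT\leq0\text{ on }\{1,\ldots,n\},\text{ then }\max_{m\leq n}T_m\leq\max(0,T_{n+1}).
\end{equation}
Otherwise $AT$ would be positive at the first maximiser of $T$ in $\{1,\ldots,n\}$.

Call $x$ \emph{rapidly decreasing} if $\sum_mr^m|x_m|<\infty$ for all $r>1$. If $s$ is rapidly decreasing, so is every solution of $Bx=s$. To see this, choose $M$ with $d_M\geq2Nr^N$ and observe that, for all $n\geq M$,
\begin{equation}\label{eq:rapid}
\sum_{m=M}^nr^m|x_m|\leq\frac12\sum_{m=0}^nr^m|x_m|+\sum_{m\geq M}r^m|s_m|.
\end{equation}
In particular, $\pi$ is rapidly decreasing. Given a rapidly decreasing $s$, solve $Bx=s$ recursively, subtract a multiple of $\pi$ so that $\sum_jx_j=0$, and take tail sums. This gives a rapidly decreasing solution of $AT=s$, which we denote by $Gs$. By \eqref{eq:MP} it is the only solution tending to zero, and $Gs\geq0$ whenever $s\geq0$.

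Define also
\[
(RT)_m=d_mT_{m+1}-\sum_{j=0}^{m-1}q_{m-j}T_{j+1},\qquad f_m=d_m\pi_m=\sum_{j=0}^{m-1}q_{m-j}\pi_j,\qquad m\geq0.
\]
Direct subtraction gives
\begin{equation}\label{eq:R}
(RT)_m-(RT)_{m-1}=b_mT_m-(AT)_m,
\end{equation}
and so, for rapidly decreasing $T$,
\begin{equation}\label{eq:Rsum}
(RT)_m=\sum_{j>m}\bigl[(AT)_j-b_jT_j\bigr].
\end{equation}
Regularity enters through the following inequality.

\begin{lemma}\label{lem:key}
For all $m\geq1$, $\ \sum_{j>m}b_j(Gf)_j\leq\sum_{j\geq m}f_j$.
\end{lemma}

\begin{proof}
Let $f^-_m=f_{m-1}$ and write $Gf=W+Z$, where $W=Gf^-$ and $Z=G(f-f^-)$. We show that
\begin{equation}\label{eq:two}
\sum_{j>m}b_jW_j\leq\sum_{j\geq m}f_j\qquad\text{and}\qquad\sum_{j>m}b_jZ_j\leq0.
\end{equation}

By \eqref{eq:Rsum}, the first inequality says that $(RW)_m\geq0$. With $\eta_j=W_{j+1}/\pi_j$ we have
\[
(RW)_m=\sum_{j=0}^{m-1}q_{m-j}\pi_j(\eta_m-\eta_j).
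\]
Suppose this is negative. Then $\eta^*=\max_{j\leq m}\eta_j$ is attained at some $i<m$. The shifted sequence $\pi^-_j=\pi_{j-1}$, $j\geq1$, satisfies $R\pi^-=0$, so $(A\pi^-)_j=b_j\pi_{j-1}$ by \eqref{eq:R}. Now $W-\eta^*\pi^-$ is non-positive up to index $m+1$ and vanishes at $i+1\leq m$. Hence
\[
0\leq\bigl(A(W-\eta^*\pi^-)\bigr)_{i+1}=f_i-\eta^*b_{i+1}\pi_i.
\]
It follows that $\eta_m\leq\eta^*\leq\xi_i\leq\xi_m$, and \eqref{eq:R} gives
\[
(RW)_{m+1}-(RW)_m=b_{m+1}\pi_m(\eta_m-\xi_m)\leq0.
\]
By induction, $(RW)_n\leq(RW)_m<0$ for all $n\geq m$. This contradicts $(RW)_n\to0$.

For the second inequality, consider the set $\mathcal{Y}=\prod_{m\geq0}[0,f_m]$, on which $Y_0=0$. For $Y\in\mathcal{Y}$ put $Z^Y_j=(Y_j-Y_{j-1})/b_j$ and, for $m\geq1$,
\begin{align*}
\Phi_m(Y)&=Y_m-f_m-(RZ^Y)_m\\
&=\Bigl(1+\xi_m+\frac1{b_m}\Bigr)Y_m-f_m-\xi_mY_{m+1}+\sum_{j=1}^{m-1}\omega_{mj}Y_j,\qquad\omega_{mj}=\frac{q_{m+1-j}}{b_j}-\frac{q_{m-j}}{b_{j+1}}.
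\end{align*}
By \eqref{eq:xi} and \eqref{eq:regular}, $0\leq1/b_j-1/b_{j+1}\leq1/d_j$. Thus $-g_{m-j}/b_{j+1}\leq\omega_{mj}\leq q_{m-j}/d_j$, and
\[
-g_{m-j}\xi_j\pi_j\leq\omega_{mj}Y_j\leq q_{m-j}\pi_j.
\]
If $Y_m=0$, the upper bound gives $\Phi_m(Y)\leq0$. If $Y_m=f_m$, we use the lower bound, together with $Y_{m+1}\leq f_{m+1}=f_m+\pi_m-\sum_{j<m}g_{m-j}\pi_j$, to get
\[
\Phi_m(Y)\geq(1+\xi_{m-1}-\xi_m)\pi_m+\sum_{j=0}^{m-1}g_{m-j}(\xi_m-\xi_j)\pi_j\geq0.
\]
So, with the other coordinates fixed, the affine function $Y_m\mapsto\Phi_m(Y)$ has its root in $[0,f_m]$. In other words,
\[
Y_m\mapsto Y_m-\frac{\Phi_m(Y)}{1+\xi_m+1/b_m},\qquad m\geq1,
\]
defines a map of $\mathcal{Y}$ into itself. This map is continuous in the product topology, in which $\mathcal{Y}$ is compact and convex. By the Schauder--Tychonoff theorem it has a fixed point $Y$. There $RZ^Y=Y-f$, so $AZ^Y=f-f^-$ by \eqref{eq:R}. Since $Z^Y$ tends to zero, it equals $Z$. Hence $\sum_{j>m}b_jZ_j=-Y_m\leq0$, which completes the proof of \eqref{eq:two}.
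\end{proof}

For a sequence $h$ of at most polynomial growth, let $\Lambda_l(h)=\sum_{m>l}(G(hf))_m$. Note that $\Lambda_0(1)>0$.

\begin{lemma}\label{lem:linear}
If such a sequence $h$ is non-decreasing, then $\Lambda_l(h)\Lambda_0(1)\geq\Lambda_0(h)\Lambda_l(1)$ for all $l\geq0$.
\end{lemma}

\begin{proof}
The inequality is linear in $h$ and is an equality for constants. For the truncations $h^{(n)}_m=h_{\min(m,n)}$, positivity of $G$ and uniqueness give $G(h^{(n)}f)\uparrow G(hf)$. It therefore suffices to treat $h_m=\one\{m\geq k\}$.

Let $\gamma=\Lambda_0(h)/\Lambda_0(1)\in[0,1]$, $T=G((h-\gamma)f)$ and $U_l=\sum_{m>l}T_m$. Then $U_l=0$ for $l\leq0$ and $U_l\to0$ as $l\to\infty$. We must show that $U\geq0$. If not, let $l\geq1$ be the first point at which $U$ attains its negative minimum. Then $T_{l+1}=U_l-U_{l+1}\leq0$.

If $l+1<k$, then $AT\leq0$ on $\{1,\ldots,l\}$, so $T\leq0$ there by \eqref{eq:MP}. This gives $U_l=-\sum_{m\leq l}T_m\geq0$, a contradiction.

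Suppose instead that $l+1\geq k$. Since $\sum_{j<l}q_{l-j}T_{j+1}=\E U_{l-C}-U_l>0$, we have $(RT)_l+b_{l+1}T_{l+1}<0$. By \eqref{eq:Rsum}, and because $T\leq(1-\gamma)Gf$,
\[
(1-\gamma)\sum_{j\geq l+1}f_j<\sum_{j>l+1}b_jT_j\leq(1-\gamma)\sum_{j>l+1}b_j(Gf)_j.
\]
This contradicts Lemma \ref{lem:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
First let $C$ be bounded. Let $\xi^1$ and $\xi^2$ correspond to $\sigma_1$ and $\sigma_2$. By \eqref{eq:xi}, the hypothesis on $\sigma_2/\sigma_1$ says that $\xi^1\leq\xi^2$. For $t\in[0,1]$ and $\theta>0$ define
\[
\xi_m(t)=(1-t)\xi^1_m+t\xi^2_m,\qquad d_m(t,\theta)=\theta\prod_{j=1}^{m-1}\Bigl(1+\frac1{\xi_j(t)}\Bigr),\qquad m\geq1.
\]
These rates are regular by \eqref{eq:regular}. At $t=0$ and $t=1$ they are multiples of $m\sigma_1(m)$ and $m\sigma_2(m)$, respectively. Moreover,
\[
-\partial_t\log d_m=\sum_{j=1}^{m-1}\frac{\xi^2_j-\xi^1_j}{\xi_j(t)(1+\xi_j(t))}
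\]
is non-decreasing in $m$, and it is $O(m^2)$ because $0<\xi^1_1\leq\xi_j(t)\leq j$.

By \eqref{eq:balance}, $u_m=\pi_m/\pi_0$ is a polynomial in $1/d_1,\ldots,1/d_m$ with non-negative coefficients, of degree at most one in each variable. Its partial derivatives in $t$ and $\theta$ are therefore $O(m^3u_m)$, locally uniformly. The bound \eqref{eq:rapid} is also locally uniform. Hence each $\E(X-l)_+$ is continuously differentiable in $(t,\theta)$ and may be differentiated term by term.

Along any smooth path of parameters, differentiating \eqref{eq:balance} gives $B\dot\pi=hf$ with $h=-\dot d/d$. Since $\sum_j\dot\pi_j=0$, the tail sums of $\dot\pi$ are $G(hf)$, and the derivative of $\E(X-l)_+$ is $\Lambda_l(h)$. In particular, the derivative of the mean in $\theta$ is $-\Lambda_0(1)/\theta\neq0$. So the value $\theta(t)$ that gives mean $\mu$ is continuously differentiable in $t$. Along the path $(t,\theta(t))$, the sequence $h$ is non-decreasing and $\Lambda_0(h)=0$. Lemma \ref{lem:linear} shows that $\E(X-l)_+$ is non-decreasing in $t$, which proves the theorem for bounded $C$.

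For general $C$, apply this result to $\min(C,N)$. For fixed rates $\theta\sigma_i$, the weights $u_m$ increase with $N$ to the weights for $C$, so the equilibria and their means converge. By Lemma \ref{lem:mean}, the values of $\theta$ that give mean $\mu$ also converge. Since the equilibria are stochastically monotone in $\theta$, those with mean $\mu$ converge weakly to $\pi(\mu,\sigma_i)$. The inequalities for $\E(X-l)_+=\mu-\E\min(X,l)$ pass to the limit.
\end{proof}

\begin{example}[Conway-Maxwell-Poisson and Bessel rates]
The total death rates $m^\nu$, $\nu\geq1$, and $m(m+\nu)$, $\nu>-1$, are convex and log-concave. At a fixed mean, the equilibrium therefore decreases in the convex order with $\nu$ in the first family, and increases with $\nu$ in the second. This holds for every clump size with finite mean when $\alpha=\beta=0$, and for all $\alpha,\beta\geq0$ when $g$ is non-increasing.
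\end{example}

\begin{example}[Convexity alone is not enough]\label{ex:counter}
Let $C=10$, $\alpha=\beta=0$ and $L\geq1$, and define
\[
m\sigma_2(m)=m+L(m-11)_+,\qquad\sigma_1(m)=\Bigl(2-\frac1{\min(m,11)}\Bigr)\sigma_2(m).
\]
Both total death rates are convex, and $\sigma_2/\sigma_1$ is non-increasing. The weights $u_m=\pi_m/\pi_0$ are polynomials in $\phi$ with non-negative coefficients. The term of lowest order is $\phi/d_m$ for $1\leq m\leq10$, it is $\phi^2d_m^{-1}\sum_{j=m-10}^{10}d_j^{-1}$ for $11\leq m\leq20$, and it has order at least three for $m>20$. Hence
\[
\lim_{\mu\to0}\frac{\E(X-10)_+}{\mu^2}=\frac{\sum_{j=1}^{10}1/d_j}{d_{11}\bigl(\sum_{j=1}^{10}j/d_j\bigr)^2}+O(1/L).
\]
The fraction on the right is $0.00276\ldots$ for $\sigma_1$, where $d_j=2j-1$, and $0.00266\ldots$ for $\sigma_2$, where $d_j=j$. So $\pi(\mu,\sigma_1)\cx\pi(\mu,\sigma_2)$ fails for large $L$ and small $\mu$. Thus log-concavity cannot be dropped from Theorem \ref{thm:regular}, nor monotonicity of $g$ from Theorem \ref{thm:main}(b).
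\end{example}

\subsection{Role of the infection rate}

When $\alpha$ or $\beta$ is positive, adjusting $\phi$ is no longer the same as rescaling $\sigma$, and the level of the death rates matters as well as their shape. For single infections, Lemma \ref{lem:cx} also handles this comparison.

\begin{theorem}\label{thm:phi}
Let $C=1$ and fix $\alpha,\beta\geq0$. Suppose that $\sigma_2/\sigma_1$ is non-increasing and at most one, and that $m\sigma_1(m)$ or $m\sigma_2(m)$ is convex on $\{0,1,\ldots\}$. If the equilibria $\pi^1$ and $\pi^2$ for $(\phi_1,\sigma_1)$ and $(\phi_2,\sigma_2)$ have the same mean, then $\pi^1\cx\pi^2$.
\end{theorem}

\begin{proof}
We first show that $y_m=d_m\pi_m/\pi_{m-1}$ is non-decreasing whenever $d$ is convex. Put $\lambda_m=\phi+\beta(m-1)$ and $H_m(y)=d_m(\lambda_m/y-1)$, so that $H_0=0$. By \eqref{eq:balance} and \eqref{eq:J}, $0<y_m\leq\lambda_m$. The forward equation at $m\geq0$ reads
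\[
y_{m+1}=\phi-\alpha\mu+(\alpha+\beta)m-H_m(y_m),
\]
and so
\begin{equation}\label{eq:y}
y_m-y_{m+1}=H_m(y_m)-H_{m-1}(y_{m-1})-\alpha-\beta,\qquad m\geq1.
\end{equation}
Let $\Delta_m(y)=H_m(y)-H_{m-1}(y)-\alpha-\beta$. Both $H_m$ and $\Delta_m$ are non-increasing in $y$, and for $0<y\leq\lambda_m$,
\[
\Delta_{m+1}(y)-\Delta_m(y)=(d_{m+1}-2d_m+d_{m-1})\Bigl(\frac{\lambda_m}{y}-1\Bigr)+\frac{\beta(d_{m+1}-d_{m-1})}{y}\geq0.
\]
Suppose $m$ is the first index with $y_{m+1}<y_m$. Then \eqref{eq:y} gives $\varepsilon:=\Delta_m(y_m)\geq y_m-y_{m+1}>0$. Whenever $y_{n+1}<y_n$ and $\Delta_n(y_n)\geq\varepsilon$, it also gives
\[
y_{n+1}-y_{n+2}\geq\Delta_{n+1}(y_{n+1})\geq\Delta_{n+1}(y_n)\geq\Delta_n(y_n)\geq\varepsilon.
\]
By induction $y_n\to-\infty$, a contradiction.

If $m\sigma_1(m)$ is convex, apply Lemma \ref{lem:cx} with $\pi=\pi^2$ and $p=\pi^1$. Writing $y^i$ for the sequence $y$ of model $i$, we have
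\[
s_m=m\sigma_1(m)\pi^1_m\Bigl[1-\frac{\sigma_2(m)}{\sigma_1(m)}-\frac{\phi_1-\phi_2}{y^1_m}\Bigr].
\]
If $m\sigma_2(m)$ is convex, apply it with $\pi=\pi^1$ and $p=\pi^2$, for which
\[
-s_m=m\sigma_2(m)\pi^2_m\Bigl[\frac{\sigma_1(m)}{\sigma_2(m)}-1-\frac{\phi_1-\phi_2}{y^2_m}\Bigr].
\]
In either case the bracket is non-decreasing if $\phi_1\geq\phi_2$ and positive otherwise. It therefore has sign sequence $-,+$, and $\pi^1\cx\pi^2$.
\end{proof}

Theorem \ref{thm:phi} does not extend to all non-increasing $g$. For constant $\sigma$, $\beta=0$ and $\alpha>0$, the variance-to-mean ratio is
\[
\frac{\E C}{1-\E z^C}-\frac{\sigma}{\alpha},\qquad z=\frac{\sigma}{\sigma+\alpha},
\]
whatever the value of $\phi$ \citep[equation (4)]{McV}. It tends to $\E C$ as $\sigma\to0$ and to $\E[C(C+1)]/(2\E C)$ as $\sigma\to\infty$. For logarithmic clumps with parameter close to one, the second limit is the larger. A large constant $\sigma_1$ and a small constant $\sigma_2$ then give $\pi^1$ the greater variance when the means are matched through $\phi$.

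\section{Concluding remarks}

With the mean burden and all parameters other than the parasite death rates held fixed, stronger density dependence reduces aggregation in the Lorenz sense whenever the clump-size probabilities are non-increasing. Linear reproduction and linear parasite-induced host mortality do not alter this conclusion. For other clump sizes the ordering can fail, but it holds when $\alpha=\beta=0$ and the total death rates are convex and log-concave. We have not determined whether that last result persists for positive $\alpha$ or $\beta$. Hosts of finite age, and host mortality that is non-linear in the burden, are also outside the scope of these theorems.

\end{document}
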